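# Excavation with pull moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a warehouse in $\mathbb Z^d$, $d\ge2$, a robot can explore when all boxes are movable and it may pull any number of them up to $k$. With $n$ free cells, the largest number of cells visited in one play is $\Theta(n\min(n,k)^{d-1})$. If cells are free independently at random, the density of free cells needed to escape under optimal play has order $k^{1-d}$ for a robot that pulls, but order $1/k$ for one that pushes.

## 1 Introduction

In the pull variants of Sokoban a robot walks on the free cells of a grid and drags boxes behind it. If no box is fixed, the robot can take apart the walls around it. It is held back only by the need to put the boxes somewhere.

Ritt [9] proves that Pull-1 without fixed boxes is NP-hard. To keep the robot inside the gadgets he uses walls whose thickness exceeds the enclosed space, without giving an argument for this step. Temprano [12] also appeals to thick walls, for boxes with handles. Pereira et al. [8] show that storage versions are PSPACE-complete. Ani et al. [2] do the same for path versions with fixed boxes, and point out that clusters of boxes do not act as fixed under pulling. Under pushing they do [4]: a full cube of side $k+1$ stops a robot of strength $k$. Read backwards in time, this limits a pulling robot with $n$ free cells to $n(k+1)^d$ visited cells, and gives no bound for unlimited strength.

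Random warehouses have been studied for a robot that pushes and moves at random. Lauber Bonomo and Reuveni [7] and Shitrit et al. [10] find by simulation and scaling arguments that it cages itself in two and three dimensions. Singh et al. [11] analyze arbitrary finite strength in one dimension.

In this paper, we ask *how much a pulling robot can excavate with a given supply of free cells, if it knows the warehouse and plays optimally.* To our knowledge this question is new. Table 1 shows the answers. Pulling and pushing are time reversals of each other, yet for $d\ge3$ and large $k$ a puller can escape from much fuller warehouses than a pusher.

| Quantity | Game type | Result | Theorem |
|---|---|---|---|
| *Best arrangement of $n$ free cells* | | | |
| Distance reached | Pull-$k$, Push-$k$ | $\Theta(n)$ | 2.1, 3.3 |
| Cells visited in one play | Pull-$k$, Push-$k$ | $\Theta(n\min(n,k)^{d-1})$ | 2.1, 3.3 |
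| *Cells free with probability $q$* | | | |
| Escape threshold, $k$ finite | Pull-$k$ | $\Theta(k^{1-d})$ | 4.3 |
| Escape threshold, $k$ finite | Push-$k$ | $\Theta(1/k)$ | 5.2 |
| Escape probability, $0<q\le\frac12$ | Pull-$*$ | $\exp(-\Theta(q^{-1/(d-1)}))$ | 4.3 |

*Table 1: Results for fixed $d\ge2$, with all boxes movable and optional pulls. A threshold $\Theta(f)$ means almost sure confinement for $q\le cf$ and escape with positive probability for $q\ge Cf$.*

The rules are as follows. Each cell of $\mathbb Z^d$ holds a box or is *free*, and the robot's cell counts as free. The strength $k$ is a positive integer or $*=\infty$. In a step the robot moves from $x$ to a neighbor $x+e$, and a finite number $j$ of boxes, $0\le j\le k$, move by $e$ as well.

- In Pull-$k$ the cell $x+e$ must be free and the boxes are on $x-e,\dots,x-je$. As in [9], the robot chooses $j$.
- In Push-$k$ the boxes are on $x+e,\dots,x+je$, and $x+(j+1)e$ must be free.

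A *play* is a sequence of steps starting at the origin. The robot *can escape* if some play visits infinitely many cells. It is *confined* if it can reach only finitely many cells. In a *random warehouse* each cell other than the origin is free with probability $q>0$, independently.

We write $B_r=\{-r,\dots,r\}^d$ and $e_1,\dots,e_d$ for the unit vectors, and measure distance in the maximum norm. All constants depend only on $d$.

Section 2 gives the upper bounds and Section 3 the gadgets that attain them. Sections 4 and 5 treat escape. The growth argument in Section 4 follows the critical droplet argument of Aizenman and Lebowitz [1] for bootstrap percolation. Cubes with emptied edges, which we use as frames, appear in the work of Toninelli et al. [13] on the Kob–Andersen lattice gas, where moves are reversible.

## 2 Confinement in Pull-$k$

Place a token on every free cell. When the robot steps from $x$ to $x+e$ pulling $j\ge0$ boxes, move the token on $x$ to $x-je$. Every free cell then always carries one token, and no token moves before the robot has stood on it.

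Consider a finite play. Let $V$ be the set of visited cells and $h$ the number of cells of $V$ that were free initially. The robot stands on at most $h$ different tokens.

A step *abandons* its token if it leaves it on a cell that is not visited afterwards. Different steps abandon different tokens, and the token under the robot at the end is not abandoned. So at most $h-1$ steps abandon a token.

**Theorem 2.1.** *Suppose that the $i$-th coordinate takes $w_i$ values on $V$. Then*
$$\sum_{i=1}^d(w_i-1)\le h-1\qquad\text{and}\qquad |V|\le3\cdot5^d\,h\min(h,k)^{d-1}.$$
*If $k$ is finite, $V$ is covered by at most $1+2h/k$ translates of $B_{2k}$.*

**Proof.** The robot crosses $\sum(w_i-1)$ hyperplanes of the form $x_i=b+\frac12$ with $b\in\mathbb Z$, and each step crosses only one. The last crossing of a hyperplane leaves the token on the side to which the robot never returns. This proves the first inequality. For $h\le k$ the second follows from $|V|\le\prod w_i\le h^d$.

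Now let $k$ be finite and let $z$ be the last cell of the play. Choose a maximal set $X\subseteq V$ that contains $z$ and has pairwise distances greater than $2k$. The cubes $x+B_{2k}$, $x\in X$, cover $V$, and the cubes $x+B_k$ are disjoint.

For $x\in X\setminus\{z\}$ and an integer $r$ with $k/2\le r\le k$, consider the last step that leaves $x+B_r$. It moves its token at most $k\le2r$ cells inward from a face. The token thus stays in $x+B_r$ and is abandoned. These steps are all different, and there are at least $k/2$ of them for each $x$. Hence $|X|\le1+2h/k$. For $h>k$ we get $|V|\le(3h/k)(5k)^d$. ∎

In particular, a solid wall of thickness $n$ around a region with $n$ free cells holds a robot of any strength. This justifies the walls of [9].

## 3 Excavation in Pull-$k$

In this section we show that Theorem 2.1 is tight up to constant factors. The difficulty is to close a tunnel again without wasting free cells, since a pull always leaves a free cell ahead of the boxes.

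### Tracks and lanes

The *hall* of a set $T$ of cells is $T+B_2$. A *track* is a finite connected set whose hall is free. Between operations the robot stands on its track.

A *lane* of a track $T$ is a segment
$$S=\{p+3e,\dots,p+(\ell+2)e\},\qquad 1\le\ell\le k,$$
that avoids the hall of $T$ and whose *terminals* $p$ and $p'=p+(\ell+5)e$ lie on $T$. A lane is *stacked* if its boxes occupy its first $j$ cells, for some $j\ge0$.

**Lemma 3.1.** *Let $S$ be a stacked lane of $T$ that is not full. The robot can move either of the following into $S$, keeping $S$ stacked and changing nothing else:*

*(a) the last box of a lane disjoint from $S$;*

*(b) any box outside $S$ that lies in the hall of a cell adjacent to $T$.*

**Proof.** We first bring the box onto $T$. In case (a) the robot walks up to it from the second terminal of its lane and pulls it, alone, to that terminal.

In case (b) the box touches a face of a free cube $x+B_2$ with $x\in T$, and one pull brings it into the cube. The cube minus one cell is connected, so the robot can walk around the box and pull it to $x$, one coordinate at a time.

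A box on $x\in T$ can be moved to a neighbor $x+f\in T$: the robot walks around it to $x+f$ and steps to $x+2f$. So we may assume that the box is on the first terminal $p$ of $S$, with the robot next to it.

Let $S$ contain $j<\ell$ boxes. Choose a unit vector $f\perp e$ and write $(u,v)$ for $p+ue+vf$. The robot does the following (Figure 1).

1. It steps from $(0,1)$ to $(0,2)$, pulling the new box to $(0,1)$.
2. It walks via $(2,2)$ to $(2,0)$ and steps to $(1,0)$, pulling the $j$ old boxes.
3. It walks to $(1,1)$ and steps to $(2,1)$, pulling the new box to $(1,1)$.
4. It walks via $(2,2)$, $(0,2)$ and $(0,0)$ to $(1,0)$ and steps to $(1,-1)$, pulling the new box to $(1,0)$.
5. It walks via $(0,-1)$ to $p$, along $T$ to $p'$, and back along the line of $S$ to $(j+2,0)$. It then pulls all $j+1\le k$ boxes two steps towards $p'$.

The track is passable in the last move. Indeed, $(1,0)$ and $(2,0)$ are not on $T$, because $(3,0)$ is outside the hall. The boxes now occupy the first $j+1$ cells of $S$, and the robot walks on to $p'$. ∎

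```
 ...####    ...####    ...####    ...####
 R..####    x..####    ...####    ...####
 x..oo..    .Roo...    .xoo...    ...xooR
 ...####    ...####    .R.####    ...####
  start     after 2    after 4    after 5
```
*Figure 1: The robot R adds the box x to a lane. Cells marked # are not used, and may be free or not.*

A *depot* is a set of disjoint stacked lanes. Its *stock* is its number of boxes and its *reserve* is its number of free cells.

Let $T'\supseteq T$ be finite and connected. Suppose that its hall avoids the depot and that the reserve is at least the number of boxes in this hall. Adding one cell at a time and using Lemma 3.1(b), the robot can turn $T'$ into a track. We say that it *digs* $T'$.

### Frames

Let $L\ge10d$. Let $W$ consist of the edges of the cube $B_{2L}$, that is, of its cells with at least $d-1$ coordinates equal to $\pm2L$. The *frame* of size $L$ is $F=W+B_{2d}$, and its *target* is $B_L$. We use the same words for translates.

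Call a coordinate *extreme* if its absolute value is at least $2L-2d-2$. Each cell in the hall of $F$ has at least $d-1$ extreme coordinates.

The robot reaches a cell $z$ of the target through temporary tunnels. For $d=3$, it opens one tunnel in each of two opposite faces and joins them by a thinner tunnel through $z$. In general, put
$$P_i=\{x: |x_j|=2L\text{ for }j<i,\ \ |x_i|\le2L,\ \ x_j=z_j\text{ for }j>i\},\qquad K_i=P_i+B_{2i}$$
for $1\le i\le d$. The set $P_i$ consists of $2^{i-1}$ segments in direction $e_i$. For $i<d$ their endpoints lie in $P_{i+1}$, and $K_d\subseteq F$. For $i<d$ let
$$E_i=\{x\in K_i+B_2: |x_i|\le2L-2i-5\},\qquad E(z)=E_1\cup\dots\cup E_{d-1}.$$
Then $z\in E(z)\subseteq B_{2L+2d}$.

All these sets have $O(L)$ cells. Fix an integer $a\ge4$ such that $|E(z)|\le aL$, and such that the halls of $F$ and of any path of at most $3dL$ cells together have at most $aL$ cells.

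**Lemma 3.2.** *Let $k\ge4L$ and $z\in B_L$. Let $T\supseteq F$ be a track whose hall agrees with that of $F$ inside $B_{2L+2d}$. Suppose that $T$ has a depot that avoids $E(z)$ and has reserve at least $aL$. Then the robot can visit $z$ and return to $T$, changing only $E(z)$ and the depot. Afterwards the stock is no larger than before, and $E(z)$ is full or the depot is empty.*

**Proof.** Put $T_d=T$ and $T_i=T_{i+1}\cup K_i$. These sets are connected. We claim that the hall of $T_i$ is the disjoint union of $E_i$ and the hall of $T_{i+1}$.

A cell of $K_i+B_2$ outside $E_i$ is within distance $2i+4$ of an endpoint of a segment of $P_i$. It therefore lies in the hall of $K_{i+1}$.

Now let $x\in E_i$. Its coordinates $x_{i+1},\dots,x_d$ have absolute value at most $L+2d$, so they are not extreme. Then:

- $x$ is not in the hall of $K_{i+1}$, where $|x_i|\ge2L-2i-4$.
- $x$ is not in the hall of $K_j$ for $j\ge i+2$, where $x_{i+1}$ is extreme.
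- $x$ is not in the hall of $F$, and hence not in that of $T$, since neither $x_{d-1}$ nor $x_d$ is extreme. For $i=d-1$ this uses $|x_{d-1}|\le2L-2d-3$.

This proves the claim.

Split $E_i$ into maximal segments in direction $e_i$. They are shorter than $4L$. Their terminals have $|x_i|=2L-2i-2$, so they are within distance $2i+2$ of an endpoint of a segment of $P_i$ and lie in $K_{i+1}$. Thus $E_i$ is a disjoint union of lanes of $T_{i+1}$.

The robot digs $T_1$, which moves all boxes of $E(z)$ to the depot. It walks to $z$ and back to $T$. For $i=1,\dots,d-1$ it then uses the track $T_{i+1}$ to fill the empty lanes of $E_i$ from the depot, by Lemma 3.1(a). It stops early if the depot runs empty. Otherwise $E(z)$ ends up full, and at least as many boxes have left the depot as have entered it. ∎

We call this operation an *excursion* to $z$. Since it does not reduce the reserve, excursions can be repeated. We obtain:

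**Theorem 3.3.** *Let the free cells form a cube $B_\rho$, $\rho\ge1$, with $n$ cells. For every $k$, some play of Pull-$k$ reaches distance $\Omega(n)$, and some play visits $\Omega(n\min(n,k)^{d-1})$ cells.*

**Proof.** We may assume that $n$ is large. The cells of $B_{\rho-2}$ with $x_1\equiv0\pmod 6$ or $x_2=\rho-2$ form a track. Each cell of $B_{\rho-5}$ with $x_1\equiv3\pmod 6$ is a lane of length one. These lanes form a depot with reserve at least $n/7$.

The hall of the ray $\{ye_2:y\ge\rho-2\}$ avoids the depot, and digging along the ray costs $5^{d-1}$ boxes per cell. This gives the first play.

Let $L=\lfloor\min(n,k)/(28a)\rfloor$. If $L<10d$, then $\min(n,k)$ is bounded and the first play also serves as the second.

Otherwise take $t=\lfloor n/(14aL)\rfloor\ge2$ frames of size $L$, with centers
$$o_j=(2L,\ \rho+5jL,\ 2L,\dots,2L),\qquad 1\le j\le t.$$
The cubes $o_j+B_{2L+2d+2}$ are disjoint from each other and from $B_\rho$, and the ray runs along an edge of each frame.

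The robot digs the frames and the ray up to $y=\rho+5tL$. This costs at most $taL\le n/14$ boxes and leaves a reserve of at least $n/14\ge aL$. By Lemma 3.2 it can now visit all cells of all targets. There are at least $tL^d=\Omega(nL^{d-1})$ of them. ∎

A finite play of Pull-$k$ read backwards is, after a translation, a play of Push-$k$, and conversely. So with $n$ free cells the same bounds hold for Push-$k$, and they are attained from suitable initial positions.

## 4 Escape in Pull-$k$

An excursion refills the cells that were free before it started, and so turns them into reserve. We now let the robot pay for new frames in this way.

Let $m=3a$ and $L_0=8md$. A *camp* of size $L\ge L_0$ is a frame $F$ together with the union $D$ of the $m$ segments
$$|x_1|\le2L-2d-3,\qquad x_2=L+4+i,\qquad x_3=\dots=x_d=2L\qquad(1\le i\le m).$$
On $D$ neither $x_1$ nor $x_2$ is extreme, and the terminals of the segments lie in $F$. So for $k\ge4L$ the segments are lanes of $F$. We have $3mL\le|D|\le4mL$.

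The set $D$ avoids the target. It also avoids every $E(z)$, because $|x_2|\le L+4$ on $E_1$ and $x_1$ is extreme on the other $E_i$.

The robot *holds* the camp if it stands on $F$ and both $D$ and the hall of $F$ are free. A *successor* of the camp is the concentric camp of size $4L$, or a translate of the camp by $5Le_i$.

**Lemma 4.1.** *Suppose that the robot holds a camp, and that a successor of size $L'\le k/4$ has at least $8mL'$ free cells in its target. Then the robot can visit all of this target and end up holding the successor. Every box it moves stays within distance $3L'$ of one of the two centers.*

**Proof.** Let the camps be $(F,D)$, of size $L$ and centered at the origin, and $(F',D')$. We join $F$ to $F'$ by a path $G$ of at most $3dL'$ cells.

- In the concentric case $G$ is a shortest lattice path from $(-2L,\dots,-2L)$ to $(-2L',\dots,-2L')$. On its hall, $x_2$ is negative.
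- In the translated case $G$ is the segment with $2L\le x_i\le3L$ and all other coordinates $-2L$. On its hall, the first coordinate is extreme relative to both centers.

In both cases the hall of $G$ avoids $D$ and $D'$. The two camps, with their halls, are disjoint. So the hall of $F\cup G\cup F'$ avoids $D$ and $D'$.

The reserve of $D$ is at least $9aL\ge2aL'$. The robot digs $F\cup G\cup F'$ and keeps a reserve of at least $aL'\ge4L'$. It makes each lane of $D'$ stacked, one at a time, by moving its boxes to $D$ and back. It then moves boxes from $D'$ to $D$ until $D'$ has reserve at least $aL'$.

In the new target, only cells of $D$ can have been filled. So the target still has at least $4mL'\ge|D'|$ free cells.

From now on the robot uses only the track $F'$ and the depot $D'$. It makes an excursion to every cell $z$ of the target. Suppose that $D'$ is not empty at the end. Then it was not empty after any excursion, so the union of the sets $E(z)$ is now full. This union contains the target. It has therefore gained at least $|D'|$ boxes, all from $D'$, which is a contradiction. ∎

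For unlimited strength, this shows that what matters is how many free cells lie near the robot, up to a constant factor and a starting room of constant size.

**Theorem 4.2.** *If the robot can escape in Pull-$*$, then every $B_r$ has more than $r$ free cells. Conversely, there are constants $r_0$ and $C$ with the following property. If $B_{r_0}$ is free and every $B_r$ with $r\ge r_0$ has at least $Cr$ free cells, then one play of Pull-$*$ visits all of $\mathbb Z^d$.*

**Proof.** For the first claim, stop a play when it first reaches distance $r$ and apply Theorem 2.1.

For the second, take $r_0=3L_0$, $C=8m$ and $L_j=4^jL_0$. The robot walks to the camp of size $L_0$ and applies Lemma 4.1 to the concentric camps of sizes $L_1,L_2,\dots$. Before the $j$-th application, boxes have moved only inside $B_{3L_{j-1}}\subseteq B_{L_j}$. So $B_{L_j}$ still has at least $8mL_j$ free cells. ∎

We next turn to random warehouses. We use four standard facts.

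- A binomial variable with mean at most $\mu$ is at least $t\ge\mu$ with probability at most $(3\mu/t)^t$.
- At most $(6d)^N$ connected sets of $N$ cells contain a given cell (see [3]).
- Increasing events in a product measure are positively correlated [6].
- There is an $\varepsilon>0$ with the following property [5]. If the sites of $\mathbb Z_{\ge0}^2$ are open independently, each with probability at least $1-\varepsilon$, then with probability at least $\frac12$ an infinite path of open sites with steps $(1,0)$ and $(0,1)$ starts at the origin.

**Theorem 4.3.** *There are constants $c,C>0$ such that the following holds for Pull-$k$ in a random warehouse, with $\lambda=q^{-1/(d-1)}$.*

*(a) If $k$ is finite and $q\le ck^{1-d}$, the robot is almost surely confined.*

*(b) If $q\ge Ck^{1-d}$ or $k=*$, it can escape with probability at least $\exp(-C\lambda)$.*

*(c) If $q\le\frac12$, it can escape with probability at most $\exp(-c\lambda)$, for every $k$.*

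**Proof.** (a) Tile $\mathbb Z^d$ by cubes of side $k$. If the robot is not confined, then for every $N$ some finite play meets exactly $N$ tiles. These form a connected set containing the tile of the origin.

A translate of $B_{2k}$ meets at most $5^d$ tiles, so $N\le5^d(1+2h/k)$ by Theorem 2.1. For large $N$ the $N$ tiles thus contain at least $\gamma Nk$ initially free cells besides the origin, where $\gamma=5^{-d}/4$. Such a set of tiles exists with probability at most
$$(6d)^N\bigl(3qk^{d-1}/\gamma\bigr)^{\gamma Nk}\le\bigl(6d\,(3c/\gamma)^\gamma\bigr)^N.$$
For small $c$ this tends to zero as $N\to\infty$.

(b) Let $A=\max(4L_0,4/\varepsilon)$ and $L_j=4^jL_0$. Let $L=L_J$ be the first of these sizes that is at least $A\lambda$. Then $J\ge1$ and $L<4A\lambda$. If $C\ge(16A)^{d-1}$, we have $k\ge4L$.

Let $\mathcal A$ be the event that $B_{3L_0}$ is free and that $B_{L_j}$ has at least $8mL_j$ free cells for $1\le j\le J$. On $\mathcal A$ the robot can get hold of the camp of size $L$ at the origin, as in Theorem 4.2, and changes nothing outside $B_{3L}$.

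The cube $B_{L_j}$ contains $8mL_j$ disjoint groups of $g\ge L_j^{d-1}/(8m)$ cells each. Since $A\ge8m$, we have $qg\ge4^{-(d-1)(J-j)}$. So each group contains a free cell with probability at least
$$1-\exp(-qg)\ge4^{-d(J-j+1)}.$$
By positive correlation,
$$-\ln\Pr(\mathcal A)\le|B_{3L_0}|\ln\frac1q+8md\,L\ln4\sum_{j=1}^J(J-j+1)\,4^{j-J}=O(\lambda).$$

Call a site $v\ne0$ of $\mathbb Z_{\ge0}^2\times\{0\}^{d-2}$ open if $5Lv+B_L$ initially has at least $8mL$ free cells, and declare the origin open. The expected number of these free cells is $\mu\ge qL^d\ge AL\ge16mL$. By Chebyshev's inequality, $v$ is closed with probability at most $4/\mu\le\varepsilon$.

The sites are independent of each other and of $\mathcal A$. With probability at least $\Pr(\mathcal A)/2$, the event $\mathcal A$ occurs and an infinite open path starts at the origin. The robot follows this path by Lemma 4.1. Each target is untouched until its turn comes, because its distance from all other centers is at least $4L$.

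(c) By the first claim of Theorem 4.2, escape requires $r$ free cells in $B_r\setminus\{0\}$ for every $r$. If $\lambda\ge81$, take $r=\lfloor\lambda/81\rfloor$. The probability is then at most $(3^{d+1}r^{d-1}q)^r\le3^{-r}$. If $\lambda<81$, it suffices to note that all neighbors of the origin hold boxes with probability at least $4^{-d}$. ∎

## 5 Escape in Push-$k$

We now show that a pushing robot has a threshold of order $1/k$ in every dimension. The escape strategy uses only one coordinate plane, and we describe its gadget first.

Divide the plane into blocks of side $s=4t+2$, $t\ge1$, indexed by $(I,J)\in\mathbb Z^2$. Group the columns of a block into consecutive pairs: $t$ on the left, one in the middle, and $t$ on the right. Group the rows in the same way. The middle pairs are the *vertical bar* and the *horizontal bar* of the block. The robot *holds* a bar if the bar is free and the robot stands on it.

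A pair is *rich* if each of its two lines has at least 72 free cells in the block. A block is *good* if, in each of its four groups of $t$ pairs, at least half are rich.

**Lemma 5.1.** *Let $k\ge5s$. Suppose that the robot holds the horizontal bar of block $(I,J)$ and that block $(I,J+4)$ is good. In Push-$k$ it can then get hold of the vertical bar of $(I,J+1)$ or of $(I,J+2)$, as it chooses, changing only blocks with first index $I$.*

**Proof.** Number the rows so that block $(I,J)$ has rows $1,\dots,s$. Let $\alpha,\alpha+1$ be a left pair of columns and $\beta,\beta+1$ a right pair. Suppose that each of these columns has at least two free cells in the good block. Suppose also that rows $y-1$ and $y$ are free from column $\alpha$ to column $\beta+1$, where $y<3s$, and that the robot is in this strip. The following *lift* raises the strip by one row.

The robot first steps up twice from row $y$, and back, in each of the four columns. These steps are legal because a free cell lies less than $5s$ rows above. They use up at most two free cells per column of the good block.

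It then repeats three moves, as long as row $y+1$ has a box between the two pairs.

1. It moves right from $(\alpha+1,y+1)$, pushing until a box arrives at $(\beta,y+1)$.
2. It walks through row $y$ and column $\beta+1$ to $(\beta,y+2)$, and pushes that box down to $(\beta,y-1)$.
3. It walks to $(\beta+1,y-1)$ and pushes the box left, to the leftmost free cell of row $y-1$ that lies in columns $\alpha,\dots,\beta-1$ and outside the middle pair. It then returns to row $y$.

There are at most $\beta-\alpha-2$ boxes and exactly that many places. The places are filled from left to right, so the way to the next one is always clear. At the end rows $y$ and $y+1$ are free from $\alpha$ to $\beta+1$, and the middle pair is still free in row $y-1$.

The robot uses the rich pairs on each side from the outside in, each for 36 lifts. They suffice for $18t\ge3s$ lifts, so the strip can be raised until its upper row is $3s$. The middle pair of columns is then free throughout blocks $(I,J+1)$ and $(I,J+2)$, and the robot walks into it. ∎

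**Theorem 5.2.** *There are constants $c,C>0$ such that the following holds for Push-$k$, with $k$ finite, in a random warehouse.*

*(a) If $q\le c/k$, the robot is almost surely confined.*

*(b) If $q\ge C/k$, it can escape with positive probability.*

**Proof.** (a) By symmetry under the $2^d$ reflections, it suffices to show that the probability of reaching a cell with coordinate sum $N$ tends to zero as $N\to\infty$.

Order the cells coordinatewise. Call a step to a cell $p$ a *record* if no cell visited earlier is $\ge p$. A record has direction $+e_i$ for some $i$. By induction, every visited cell is $\le$ the origin or $\le$ the cell of a record made no later.

Put tokens on the free cells again. A step to $p$ in direction $e$ that pushes $j\ge0$ boxes *uses* the token on $p+je$ and moves it to $p$. Used tokens lie on visited cells, and unused tokens have not moved. For a record, the cell $p+je_i\ge p$ has not been visited, so its token is unused. Thus different records give different cells $p+je_i$, all initially free and none equal to the origin.

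The first step that reaches coordinate sum $N\ge1$ is a record. Go back from it to an earlier record whose cell is $\ge$ the cell from which that step was made, and repeat until the origin can be chosen. This gives $p_0=0$ and record cells $p_1,\dots,p_M$ with
$$p_r=p_{r-1}+e_{i_r}-u_r,\qquad u_r\in\mathbb Z_{\ge0}^d,$$
where $e_{i_r}$ is the direction of the $r$-th record.

The $dM$ entries of $u_1,\dots,u_M$ sum to $M-N$. Hence $M\ge N$, and there are at most $2^{(d+1)M}$ choices for these entries. There are $(d(k+1))^M$ choices for the directions and the numbers of pushed boxes. Together these choices determine $M$ cells, which must be distinct and initially free. The probability is therefore at most
$$\sum_{M\ge N}\bigl(d\,2^{d+1}(k+1)\,q\bigr)^M.$$
For $c=1/(d\,2^{d+3})$ this is at most $2^{1-N}$.

(b) Let $s=4t+2$ be maximal with $5s\le k$. Since $k\ge C$, for large $C$ we have $t\ge1$ and $qs\ge C/10$. As $C$ grows, the probability that a pair is rich tends to one, uniformly in $k$ and $q$. By Markov's inequality, applied to the number of pairs that are not rich, so does the probability that a block is good.

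Suppose that the robot holds the horizontal bar of a block $v$, and that the blocks
$$v+(0,4),\qquad v+(4,1),\qquad v+(4,2)$$
are good. It applies Lemma 5.1, and then the same lemma with rows and columns exchanged. In this way it gets hold of the horizontal bar of $v+(2,1)$ or of $v+(1,2)$, as it chooses.

Call a site $v=i(2,1)+j(1,2)$, with $i,j\ge0$, open if its three blocks are good initially. The coordinate sum of $v$ is divisible by 3, and the sums of the three offsets are different modulo 3. So different sites use different blocks and are independent. For large $C$, an infinite open path with steps $(2,1)$ and $(1,2)$ starts at $v=0$ with probability at least $\frac12$.

Place the blocks so that the origin lies on the horizontal bar of block $(0,0)$. This bar is free with probability at least $q^{2s}$, independently of the sites.

It remains to check that the good blocks along the path are intact when they are needed. When the robot uses $(I,J+4)$, it has changed only blocks with first index less than $I$ or second index at most $J$. The symmetric statement holds for the moves to the right. So the robot can follow the whole path. ∎

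## 6 Open questions

We have determined orders of magnitude, but no constants. In the plane, Theorem 2.1 limits a play of Pull-$*$ to $(n+1)^2/4$ cells. What is the best constant in place of $1/4$?

We also do not know whether the thresholds are sharp, or even whether the escape probability in Pull-$k$ is monotone in $q$. For $k\ge2$ an additional free cell can break a row of boxes that the robot wants to pull.

Theorem 2.1 remains valid for any game that only restricts the pull moves, such as PullPull [9], forced pulls [2], or boxes with handles [9, 12]. Our lanes need a robot that can release its boxes at will and pull them in every direction. Can the restricted robots excavate as much?
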